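# Polynomial-Time Identification of Analytic Nonlinear Acyclic Networks from Noisy Sink Measurements and Full Excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of identifying a continuous-time network with nonlinear edge functions vanishing at zero, when all initial conditions and inputs can be chosen but only a few nodes are measured, with noise. First, for any known directed acyclic graph with analytic nonlinear edges, we recover every edge function on $[-1,1]$ from samples of the sinks corrupted by arbitrary bounded noise. Whatever the depth, the number of experiments, their duration and the computation are polynomial in the number of nodes, the noise level, the inverse accuracy and a parameter that quantifies analyticity and nonlinearity. The algorithm uses no dictionary and no time derivatives. Its experiments are adaptive and must be applied with exponentially small error, that is, with polynomially many correct bits. Next, for a fixed graph and class of functions, we show that the optimal worst-case error with experiments of duration $T$ is $T^{-\ell+o(1)}$, where $\ell$ is the length of the longest path that begins with the edge. Measuring more nodes does not improve this exponent. Finally, for bounded edge functions with two bounded derivatives and a known minimum strength, under Gaussian noise, we identify in polynomial time any unknown digraph without self-loops in which every node reaches a sensor. This second algorithm uses large, fast inputs and needs only inverse-polynomial precision. With self-loops, the cost can be exponential.

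## I. Introduction

Many physical and biological systems consist of simple units coupled through a network, and usually only a few of these units carry sensors. Identifiability theory asks which nodes must be measured for the edge dynamics to be uniquely determined. When all the nodes are excited, graph conditions are available for linear networks [1] and for nonlinear networks in discrete time [2]. Anantharaman, Vizuete, Hendrickx and Mauroy [3] recently treated continuous time. They proved that a directed acyclic graph (DAG) with analytic nonlinear edge functions vanishing at zero is identifiable if and only if its sinks are measured.

These conditions concern exact data and do not bound the cost of identification. Given a dictionary, the algorithm of [3] recovers the $k$th edge from a sink by using the $k$th time derivative of the output. Its authors observe that noise in these derivatives, together with errors inherited from earlier steps, may limit the depth that can be handled, so that more sensors could be needed.

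Related results do not settle this question. Chains of linear systems can require exponentially many samples [4]. The finite-sample guarantees of [5] for actively excited nonlinear systems assume that the whole state is measured. The algorithms of [6] for static analog circuits observed at one output restrict the topology. We are not aware of any polynomial bound for the networks of [3].

In this work, we show that the identifiability condition of [3] also suffices for identification in polynomial time under measurement noise. The results are the following.

1. Every known DAG with analytic nonlinear edges can be identified from its sinks at polynomial cost under arbitrary bounded noise (Theorem 1). The algorithm needs quantitative bounds on the edge functions, and initial conditions and constant inputs that are accurate to polynomially many bits.
2. In this setting, the optimal error for an edge decays like $T^{-\ell}$ up to logarithmic factors, where $T$ is the duration of the experiments and $\ell$ is the length of the longest path that begins with the edge (Theorem 2). Thus, for long experiments, the edges far from the sinks can be identified most accurately.
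3. For bounded edge functions, Gaussian noise and inputs of polynomial amplitude and frequency, a polynomial cost is also achievable with cycles, an unknown topology and inverse-polynomial precision, provided that there are no self-loops and every node reaches a sensor (Theorem 3).

We also prove that short experiments, or self-loops, can force an exponential cost (Proposition 2).

The first algorithm works like a balance. It starts the network at a chosen state and applies the constant input that would make this state an equilibrium if the current estimates were exact. Any imbalance is integrated once by each node on its way to a sink, so a long path amplifies it. This creates two difficulties. Parallel paths may cancel at the sink while the unmeasured nodes drift away, and the equilibrium must be known very accurately before the experiment starts. We solve the first by a search over operating points, and the second by continuation from the origin, which is a known equilibrium.

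Several ingredients come from earlier work. Changing the operating point to separate parallel paths is the idea of Algorithm 2 in [3], and routing a signal along a chosen path is related to the test paths of [6]. Confidence ellipsoids and the associated determinant argument are standard [7]. Polynomial extrapolation of analytic functions is studied in [8], and the use of dither to average a nonlinearity is classical [9].

Section II introduces the model. Section III treats DAGs, Section IV gives the lower bounds, and Section V treats cycles and unknown topologies. Section VI concludes.

## II. Problem formulation

### A. Model class

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes, where $(i,j)$ denotes an edge from $j$ to $i$ and $\mathcal N_i$ is the set of in-neighbors of $i$. As in [3], the scalar states satisfy

$$
\dot x_i=\sum_{j\in\mathcal N_i}f_{i,j}(x_j)+u_i. \tag{1}
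$$

In a DAG, the *height* $h_i$ is the number of edges of a longest path from $i$ to a sink, and $d=\max_i h_i$. Every edge $(i,j)$ satisfies $h_j\ge h_i+1$. For each node $k$ that is not a sink, we fix an out-neighbor $k^+$ of height $h_k-1$.

### B. Experiments and classes of functions

**Assumption 1 (Full excitation).** In each experiment, the initial condition $\mathbf x(0)$ and the input $\mathbf u$ can be chosen, possibly in view of earlier results. A sample of a measured node $i$ at time $t$ is $x_i(t)$ plus noise. There is no process noise.

Errors are measured in the norm $\|f\|_\infty=\max_{[-1,1]}|f|$. Computation is counted in elementary operations on real numbers, and the constants in $O(\cdot)$ are absolute. Throughout, $L\ge3$ is known.

**Definition 1 (Class $\mathcal F_L$).** An analytic function $f:\mathbb R\to\mathbb R$ with $f(0)=0$ belongs to $\mathcal F_L$ if:

1. it extends holomorphically to a neighborhood of $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])\le1/L\}$, with $|f|,|f'|,|f''|\le L$ on $\Omega$;
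2. $|f'(\alpha)-f'(0)|\ge1/L$ for some $\alpha\in[-1,1]$.

These classes increase with $L$. Their union is exactly the class $\mathcal F_{Z,NL}$ of analytic nonlinear functions used in [3].

**Definition 2 (Class $\mathcal B_L$).** A $C^2$ function $f:\mathbb R\to\mathbb R$ with $f(0)=0$ belongs to $\mathcal B_L$ if $|f|,|f'|,|f''|\le L$ on $\mathbb R$ and $|f'(\alpha)|\ge1/L$ for some $\alpha\in[-1,1]$.

## III. Identification of directed acyclic graphs

**Theorem 1 (DAGs).** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Let Assumption 1 hold, let $\mathcal G$ be a known DAG with edge functions in $\mathcal F_L$, and let the sinks be measured with arbitrary noise bounded by a known $\sigma$. For $0<\varepsilon<1$, put*

$$
\Lambda=\log\frac{nL(1+\sigma)}{\varepsilon},\qquad
\lambda=\big\lceil C(1+\sigma)(nL\Lambda)^3\big\rceil,
$$

$$
K=\max\{\lambda^7,\lceil1/\varepsilon\rceil\},\qquad T=4K\lambda^4 .
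$$

*The algorithm returns polynomials $\hat f_{i,j}$ such that*

$$
\|\hat f_{i,j}-f_{i,j}\|_\infty\le\varepsilon^{\,h_i+1}\qquad\text{for all }(i,j)\in\mathcal E .
$$

*It performs $O(L^3n^8\Lambda^5)$ experiments, and its computation is polynomial in $T$. Each experiment starts in $[-1,1]^n$, uses a constant input with $|u_i|\le n(L+1)$, and ends with one sample of one sink at an integer time $t\le T$. Every node that is not a sink stays within $1/L$ of its initial value.*

The measurement of all the sinks with incoming edges is necessary even without noise [3]. Before the proof, we recall four classical facts. See [10, Ch. 5] for (a) and (b), and [11, Thms. 15.2 and 8.1] for (c) and (d).

**Lemma 1.** *Let $p$ be a polynomial of degree at most $m$, where $m\ge1$.*

*(a) On a compact interval $I$, $\max_I|p'|\le 2m^2|I|^{-1}\max_I|p|$. By duality, this also holds for vector-valued polynomials in any norm.*

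*(b) If $|p|\le1$ on $[-r,r]$, then $|p(x)|\le\cosh\sqrt2<3$ for $|x|\le(1+m^{-2})r$.*

*(c) If $|p|\le1$ at the Chebyshev points $r\cos(k\pi/m)$, $0\le k\le m$, then $|p|\le m+1$ on $[-r,r]$.*

*(d) If $f$ is holomorphic and bounded by $L$ inside the Bernstein ellipse of parameter $\varrho>1$, its $k$th Chebyshev coefficient has modulus at most $2L\varrho^{-k}$.*

### A. Scales

Define

$$
b_i=\lambda K^{-h_i},\qquad \eta_i=\lambda(K\lambda^2)^{-h_i-1},\qquad \zeta=T^{-n},\qquad N=\lceil3n^3\log_2T\rceil .
$$

Here $b_i$ is the scale of the motion allowed at node $i$, and $\eta_i$ is the accuracy maintained for its incoming edges. Note that

$$
\lambda\zeta\le\eta_i\le\lambda^{-1}K^{-h_i-1}. \tag{2}
$$

The set $\Omega$ contains the Bernstein ellipse of parameter $1+1/L$. Let $\phi_{i,j}$ be the Chebyshev series of $f_{i,j}$ truncated at degree $m$. By Lemma 1(a) and (d), the truncation error and its derivative are at most $2L\sum_{k>m}k^2(1+1/L)^{-k}$. We can therefore fix $m=O(Ln\log T)$, with $m\ge2$, such that

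$$
\|f_{i,j}-\phi_{i,j}\|_\infty\le\zeta,\qquad\|f'_{i,j}-\phi'_{i,j}\|_\infty\le\zeta . \tag{3}
$$

Since $\log T=O(\Lambda+\log C)$, a sufficiently large absolute constant $C$ ensures

$$
\lambda\ge60Ln^2,\qquad\lambda\ge5m^3,\qquad\lambda^2\ge N(1+\sigma)^2 . \tag{4}
$$

### B. Balancing an operating point

Fix $1\le H\le d$. Let $\mathcal V_H$ be the set of nodes of height at most $H$, and let $\mathcal E_H$ be the set of edges between them. A node $k$ is *inner* if $0<h_k<H$. The nodes outside $\mathcal V_H$ receive zero initial conditions and zero inputs. They stay at zero and have no effect on $\mathcal V_H$. In this subsection, sums over $j$ run over the edges $(i,j)\in\mathcal E_H$.

**Proposition 1 (Refinement).** *Suppose that we are given:*

- *levels $\alpha_j\in[-1,1]$ for $j\in\mathcal V_H$, equal to zero at the sinks;*
- *for each $(i,j)\in\mathcal E_H$, a number $\theta^0_{i,j}$ within $\eta_i$ of $\theta^*_{i,j}:=f_{i,j}(\alpha_j)$;*
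- *for each edge $(i,j)$ with $j$ inner, numbers $\gamma^0_{i,j}$ and $\gamma^1_{i,j}$ within $\eta_i$ of $f'_{i,j}(0)$ and $f'_{i,j}(\alpha_j)$, respectively.*

*Suppose also that*

$$
|\gamma^1_{k^+,k}-\gamma^0_{k^+,k}|\ge\frac1{2L}\qquad\text{for every inner node }k. \tag{5}
$$

*Then at most $N$ experiments of the type described in Theorem 1 determine every $\theta^*_{i,j}$ within $\eta_i/\lambda$.*

For $s\in\{0,1\}^{\mathcal V_H}$ and an estimate $\theta$, the *experiment $(s,\theta)$* is

$$
x_i(0)=s_i\alpha_i,\qquad u_i=-\sum_js_j\theta_{i,j}.
$$

Put $\delta=\theta^*-\theta$. Since $f_{i,j}(s_j\alpha_j)=s_j\theta^*_{i,j}$, the deviation $\xi=\mathbf x-\mathbf x(0)$ satisfies

$$
\dot\xi_i=\sum_j\big[f_{i,j}(s_j\alpha_j+\xi_j)-f_{i,j}(s_j\alpha_j)+s_j\delta_{i,j}\big]. \tag{6}
$$

We compare it with the solution of

$$
\dot e_i=\sum_j\big[\gamma^{s_j}_{i,j}e_j+s_j\delta_{i,j}\big],\qquad e(0)=0. \tag{7}
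$$

At height $H$ we have $\xi_j=e_j=0$, and we set the corresponding coefficients $\gamma$ to zero. We can write $e_i(t)=\langle\ell^s_i(t),\delta\rangle$, where $\ell_i^s$ is a known polynomial of degree less than $n$ with values in $\mathbb R^{\mathcal E_H}$.

The proof of Proposition 1 uses two lemmas. The first gives a range in which (7) is accurate.

**Lemma 2 (Linear range).** *Let $t\le T$. If $|e_i|\le4b_i$ on $[0,t]$ for all $i\in\mathcal V_H$, then $|\xi_i-e_i|\le K^{-2h_i}$ on $[0,t]$ for all $i\in\mathcal V_H$. In particular, $|\xi_i|\le5\lambda/K$ when $i$ is not a sink.*

*Proof.* We use downward induction on the height. The claim is trivial at height $H$. Let $h_i<H$ and $\kappa=K^{-h_i-1}$. Each inner in-neighbor $j$ of $i$ satisfies

$$
|e_j|\le4\lambda\kappa,\qquad|\xi_j-e_j|\le\kappa^2,\qquad|\xi_j|\le5\lambda\kappa\le1/L .
$$

By Taylor's formula and (2), its terms in (6) and (7) differ by at most

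$$
\tfrac L2\xi_j^2+L|\xi_j-e_j|+\eta_i|e_j|\le15L\lambda^2\kappa^2 .
$$

The terms of an in-neighbor of height $H$ coincide. Summing and integrating gives

$$
|\xi_i-e_i|\le15nL\lambda^2T\kappa^2=\frac{60nL\lambda^6}{K}K^{-2h_i}\le K^{-2h_i}. \qquad\blacksquare
$$

Let $Q_0$ be the diagonal matrix with entry $(n\eta_i)^{-2}$ at the edge $(i,j)$. For a symmetric matrix $Q\succeq Q_0$, write $\|\delta\|_Q^2=\delta^TQ\delta$ and $\|v\|_*^2=v^TQ^{-1}v$. These norms are dual. Let $\mathbf 1_{i,j}$ be the unit vector of the edge $(i,j)$.

The second lemma is the main step. As long as some edge is uncertain, it finds an experiment in which the uncertainty is visible at a sink while all the nodes are still in the linear range.

**Lemma 3 (Choice of the experiment).** *Let $Q\succeq Q_0$, and suppose that $\|\mathbf 1_{i,j}\|_*>\eta_i/(2\lambda)$ for some $(i,j)\in\mathcal E_H$. In time polynomial in $T$, one can find a vector $s$, an integer $t\le T$ and a sink $o$ such that*

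$$
\|\ell_o^s(t)\|_*>\lambda,\qquad\max_{[0,t]}\|\ell^s_k\|_*\le2b_k\quad\text{for all }k\in\mathcal V_H .
$$

*Proof.* Put $M_k^s(t)=\max_{[0,t]}\|\ell_k^s\|_*$. Let $\tau(s)\le\infty$ be the first integer $t\ge0$ at which $\|\ell_k^s(t)\|_*>b_k$ for some $k$.

For an integer $t\ge4n^2$, Lemma 1(a) bounds the derivative of $\ell_k^s$ on $[0,t]$ by $M_k^s(t)/2$. Hence

$$
M_k^s(t)\le2\max_{r\in\{0,\dots,t-1\}}\|\ell_k^s(r)\|_* . \tag{8}
$$

In particular, for integers $t$,

$$
4n^2\le t\le\tau(s)\quad\Longrightarrow\quad M_k^s(t)\le2b_k\ \text{ for all }k. \tag{9}
$$

**1) We have $\tau(s)>K\lambda$ for every $s$.** Consider (7) with any $\delta$ such that $\|\delta\|_Q\le1$, so that $|\delta_{k,l}|\le n\eta_k$ for every edge. We claim that $|e_k|\le K\lambda^2\eta_k$ on $[0,K\lambda]$. By downward induction on the height, each in-neighbor $l$ of $k$ satisfies $|e_l|\le K\lambda^2\eta_l\le\eta_k$. Therefore

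$$
|e_k|\le K\lambda\,n(L+1+n)\eta_k\le K\lambda^2\eta_k .
$$

Since $K\lambda^2\eta_k\le b_k$, duality gives $\|\ell_k^s\|_*\le b_k$ on $[0,K\lambda]$.

**2) Cancellation cannot occur at both levels of a node.** Let $k$ be inner, and let $s'$ differ from $s$ only at $k$. This change affects only nodes of height less than $h_k$. It therefore affects no in-neighbor of $k^+$. The difference $\Delta=\ell^s_{k^+}-\ell^{s'}_{k^+}$ thus satisfies

$$
\dot\Delta=\pm\big[(\gamma^1_{k^+,k}-\gamma^0_{k^+,k})\ell_k^s+\mathbf 1_{k^+,k}\big].
$$

Since $\ell_k^s(0)=0$, (5) and Lemma 1(a) give, for $0\le r\le t$,

$$
\frac{\|\ell^s_k(r)\|_*}{2L}\le\|\dot\Delta(r)-\dot\Delta(0)\|_*\le\frac{4n^2}{t}\max_{[0,t]}\|\Delta\|_* .
$$

By (4), it follows that

$$
M^s_{k^+}(t)+M^{s'}_{k^+}(t)\ge\frac{5t}{\lambda}M_k^s(t). \tag{10}
$$

**3) We find $s$ with $\tau(s)<T$.** Start with $s_j=1$ and all other entries zero. Then $\dot\ell_i^s(0)=\mathbf 1_{i,j}$, so Lemma 1(a) gives $M_i^s(T)\ge(T/\lambda)\|\mathbf 1_{i,j}\|_*$.

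Follow the path $i,i^+,(i^+)^+,\dots$ to a sink $o$. At each node $k\ne o$ of this path, choose the value of $s_k$ that gives the larger maximum of $\|\ell^s_{k^+}\|_*$ over $\{0,\dots,T-1\}$. This choice does not change $\ell_k^s$. By (8) and (10), it gives $M^s_{k^+}(T)\ge(T/\lambda)M^s_k(T)$. At the end,

$$
M_o^s(T)>\Big(\frac T\lambda\Big)^{h_i+1}\frac{\eta_i}{2\lambda}=\frac{(4\lambda)^{h_i+1}}2\ge2b_o .
$$

By (9), $\tau(s)<T$.

**4) We make a sink cross its threshold first.** Let $t=\tau(s)$. If a sink exceeds its threshold $\lambda$ at time $t$, then step 1 and (9) complete the proof.

Otherwise, an inner node $k$ exceeds $b_k$ at time $t$. Let $s'$ be obtained by changing $s_k$. Since $t>K\lambda$, the right side of (10) exceeds $5Kb_k=5b_{k^+}$. By (9), $M^s_{k^+}(t)\le2b_{k^+}$. Hence $M^{s'}_{k^+}(t)>2b_{k^+}$, and (9) implies $\tau(s')<t$.

Replace $s$ by $s'$ and repeat this step. The integer $\tau(s)$ decreases each time, so there are at most $T$ repetitions. Each requires integrating (7) symbolically and evaluating the result at no more than $T$ times. $\blacksquare$

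> **Algorithm 1: Refinement**
>
> 1. Set $\theta\leftarrow\theta^0$ and $Q\leftarrow Q_0$.
> 2. While $\|\mathbf 1_{i,j}\|_*>\eta_i/(2\lambda)$ for some edge:
>    - Compute $(s,t,o)$ by Lemma 3, and put $v=\ell_o^s(t)/\lambda$.
>    - Run the experiment $(s,\theta)$, and take a sample $y$ of $o$ at time $t$.
>    - Set $Q\leftarrow Q+vv^T$, and then $\theta\leftarrow\theta+Q^{-1}v\,y/\lambda$.
> 3. Return $\theta$.

*Proof of Proposition 1.* We first show that after $q\le N$ experiments,

$$
\|\theta^*-\theta\|_Q^2\le1+q(1+\sigma)^2/\lambda^2 . \tag{11}
$$

By (4), this implies $\|\delta\|_Q\le2$. It holds for $q=0$ because $|\mathcal E_H|\le n^2/2$.

Suppose that (11) holds before an experiment. Lemma 3 gives $|e_k|\le4b_k$ on $[0,t]$ for all $k$, so Lemma 2 applies. Since the sink starts at zero,

$$
y=\langle\ell_o^s(t),\delta\rangle+\omega,\qquad|\omega|\le1+\sigma .
$$

Moreover, $|\delta_{i,j}|\le2n\eta_i\le1$, so the input and the states satisfy the bounds of Theorem 1. Let $\theta'$ and $Q'$ be the updated values. The vector $\theta'$ minimizes

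$$
J(\vartheta)=\|\vartheta-\theta\|_Q^2+\big(\langle v,\vartheta-\theta\rangle-y/\lambda\big)^2,
$$

and $J(\vartheta)=J(\theta')+\|\vartheta-\theta'\|_{Q'}^2$. Hence

$$
\|\theta^*-\theta'\|_{Q'}^2\le J(\theta^*)=\|\delta\|_Q^2+\omega^2/\lambda^2,
$$

which proves (11).

Each experiment multiplies $\det Q$ by $1+\|v\|_*^2>2$. On the other hand, if the entries of $\delta$ in (7) have modulus at most one, induction on the height gives $|e_i|\le T^{2(H-h_i)}$ on $[0,T]$, because $n(L+2)\le T$. The Euclidean norm of every $v$ is therefore at most $T^{2n}$. Since $Q_0\succeq I$ and $N\le T$, after $N$ experiments we would have

$$
Q\preceq(1+NT^{4n})Q_0\preceq T^{5n}Q_0 .
$$

This gives $2^N\le T^{5n^3/2}$, contrary to the definition of $N$. The algorithm thus stops earlier, and then $|\delta_{i,j}|\le2\|\mathbf 1_{i,j}\|_*\le\eta_i/\lambda$. $\blacksquare$

### C. Continuation from the origin

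Proposition 1 requires an accurate initial estimate. Near the origin, the zero function provides one. We then enlarge the interval slowly, so that refinement recovers the accuracy lost by extrapolation.

> **Algorithm 2: Identification of a DAG**
>
> For $H=1,\dots,d$:
>
> 1. Set $r\leftarrow\zeta/L$, and set $\hat f_{i,j}\leftarrow0$ for the edges with $h_j=H$.
> 2. While $r<1$:
>    - Set $r\leftarrow\min\{1,(1+m^{-2})r\}$.
>    - For each of the $m+1$ Chebyshev points $a$ of $[-r,r]$, run Algorithm 1 with $\alpha_j=a$ at all nodes of height $H$. Use $\theta^0_{i,j}=\hat f_{i,j}(\alpha_j)$ and, for inner $j$, $\gamma^0_{i,j}=\hat f'_{i,j}(0)$ and $\gamma^1_{i,j}=\hat f'_{i,j}(\alpha_j)$.
>    - For $h_j=H$, replace $\hat f_{i,j}$ by the polynomial of degree at most $m$ that interpolates the returned values.
> 3. For each node $k$ of height $H$, fix $\alpha_k$ as a maximizer of $|\hat f'_{k^+,k}(\alpha)-\hat f'_{k^+,k}(0)|$ over a grid of $[-1,1]$ with mesh at most $1/(8L^2)$.

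*Proof of Theorem 1.* We prove by induction on $H$ that, after stage $H$,

$$
\|\hat f_{i,j}-f_{i,j}\|_\infty\le\eta_i,\qquad\|\hat f'_{i,j}-f'_{i,j}\|_\infty\le\eta_i\qquad\text{for }(i,j)\in\mathcal E_H . \tag{12}
$$

Given (12), the maximum in step 3 is at least $1/L-1/(8L)-2\eta_{k^+}\ge1/(2L)$. Thus (5) holds in all later stages.

Consider stage $H$, and put $\beta_i=2(m+1)\eta_i/\lambda$. For the edges with $h_j=H$, we claim that the loop preserves

$$
|\hat f_{i,j}-\phi_{i,j}|\le\beta_i\quad\text{on }[-r,r]. \tag{13}
$$

Initially, $|\phi_{i,j}|\le Lr+\zeta=2\zeta\le\beta_i$ on this interval. If (13) holds before $r$ is increased, then Lemma 1(b) and (2)–(4) give, on the enlarged interval,

$$
|\hat f_{i,j}-f_{i,j}|\le3\beta_i+\zeta\le(6m+7)\eta_i/\lambda\le\eta_i .
$$

Together with the induction hypothesis, this verifies the assumptions of Proposition 1. The returned values are therefore within $\eta_i/\lambda+\zeta\le2\eta_i/\lambda$ of those of $\phi_{i,j}$, and Lemma 1(c) restores (13).

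When $r=1$, (13), (3) and Lemma 1(a) bound both errors in (12) by

$$
m^2\beta_i+\zeta\le5m^3\eta_i/\lambda\le\eta_i .
$$

This completes the induction. By (2), $\eta_i\le\varepsilon^{h_i+1}$.

There are fewer than $n$ stages. Each has $O(m^2n\log T)$ enlargements, and each enlargement uses at most $(m+1)N$ experiments. The total is $O(L^3n^8\Lambda^5)$. The computation is polynomial in $T$ by Lemma 3. $\blacksquare$

**Remark 1 (Precision).** Theorem 1 remains valid if each initial condition and input is applied with an error of at most $\nu=T^{-2n-1}$. By downward induction on the height, node $i$ then departs from its nominal trajectory by at most $\nu T^{2(d-h_i+1)}\le1/T$. This replaces $1+\sigma$ by $1+\sigma+1/T$ in (11), which still gives $\|\delta\|_Q\le2$. Hence $O(n\log T)$ correct bits suffice.

## IV. Lower bounds

Fix a DAG, a set of measured nodes containing the sinks, $L$, and $\sigma>0$. Consider the deterministic algorithms that use any number of experiments of duration at most $T$, with arbitrary initial conditions and inputs. Let $\operatorname{err}_{i,j}(T)$ be the infimum, over these algorithms, of the worst-case value of $\|\hat f_{i,j}-f_{i,j}\|_\infty$ for edge functions in $\mathcal F_L$ and noise bounded by $\sigma$.

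**Theorem 2 (Optimal accuracy).** *Under Assumption 1, there is $C'=C'(n,L,\sigma)$ such that, for every edge and all sufficiently large $T$,*

$$
0.4\,\sigma\Big(\frac1{nT}\Big)^{h_i+1}\le\operatorname{err}_{i,j}(T)\le\Big(\frac{C'\log^{12}T}{T}\Big)^{h_i+1}.
$$

*The upper bound uses only the sinks. The lower bound holds even if all the nodes are measured at all times.*

*Proof.* For the upper bound, apply Theorem 1 with $\varepsilon=C'T^{-1}\log^{12}T$. For $C'$ large enough, its experiments last at most $T$.

For the lower bound, take a first network with all edge functions equal to $\sin$. In a second network, replace $f_{i,j}$ by $(1+\delta)\sin$, where $\delta=\sigma(nT)^{-h_i-1}\le1$. All these functions belong to $\mathcal F_3$.

Let $\Delta_k$ be the difference between the two states of node $k$ in the same experiment. Then $|\Delta_i|\le\delta T$, and $\Delta_k=0$ for the other nodes of height at least $h_i$. Each remaining node satisfies

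$$
\sup|\Delta_k|\le T\sum_{l\in\mathcal N_k}\sup|\Delta_l| .
$$

Hence $|\Delta_k|\le\delta(nT)^{h_i+1}=\sigma$ for all $k$. The exact trajectories of the first network are thus admissible data for the second one. On one of the two networks, the error is at least $\frac\delta2\sin1>0.4\,\delta$. $\blacksquare$

The next result shows that the concern raised in [3] is justified for every method that uses short experiments. It also shows that self-loops change the problem.

**Proposition 2.** *Consider the path $1\to2\to\dots\to d+1$, with $d\ge2$, in which only the last node is measured, with independent Gaussian noise of variance $\sigma^2$. Suppose that an algorithm takes at most $M$ samples from experiments of duration at most $T$ and estimates $f_{2,1}$ within $0.3$ with probability at least $2/3$.*

1. *If it does so for all edge functions in $\mathcal F_3$, then $M\ge\frac49\sigma^2(d!/T^d)^2$.*
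2. *If the nodes $2,\dots,d+1$ have self-loops, and it does so for all edge functions in $\mathcal B_3$, then $MT^2\ge\sigma^24^d/9$.*

*Proof.* We use the two-point method [12, Ch. 2]. Suppose that the outputs of two networks differ by at most $D$ in every experiment. By the chain rule, the Kullback–Leibler divergence between the laws of the data is at most $MD^2/(2\sigma^2)$. If their first edges are more than $0.6$ apart, the algorithm distinguishes them, so the total variation distance is at least $1/3$. Pinsker's inequality then gives $M\ge4\sigma^2/(9D^2)$.

For 1), take $f_{2,1}\in\{\sin,2\sin\}$ and all other functions equal to $\sin$. Repeated integration gives $D\le T^d/d!$.

For 2), take $f_{2,1}\in\{\tanh,2\tanh\}$, the other path edges equal to $\tanh$, and the self-loops equal to $-2\tanh$. Let $x$ and $\tilde x$ be the two trajectories. Put $D_1=1$ and $D_k=|\tanh x_k-\tanh\tilde x_k|$ for $k\ge2$. Since $\tanh$ is increasing, almost everywhere

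$$
\frac{d}{dt}|x_k-\tilde x_k|\le D_{k-1}-2D_k\qquad(k\ge2).
$$

Thus $\int_0^TD_k\le\frac12\int_0^TD_{k-1}$, and the outputs differ by at most $\int_0^TD_d\le2^{1-d}T$. $\blacksquare$

**Remark 2 (Necessity of precision).** Exponential precision is unavoidable for open-loop experiments that must keep the unmeasured states in a bounded range $[-R,R]$. Take a path with $2d$ edges. Let the first $d$ functions be $3x+\sin x$, the next one be $\sin$ or $2\sin$, and the others be $\sin$. Distinguishing the two cases from the sink, under noise bounded by $\sigma$, requires an experiment whose duration satisfies $T^d/d!>\sigma$. The first $d$ functions have slope at least $2$. Errors $\pm\nu$ in $x_1(0)$ therefore give values of $x_{d+1}(T)$ at least $2\nu(2T)^d/d!$ apart, which forces $\nu<2^{-d}R/\sigma$.

## V. Networks with cycles and unknown topology

When the edge functions are bounded, a large and fast oscillation at a node makes its average effect on its out-neighbors almost independent of its state. We use this to activate the nodes one at a time.

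**Theorem 3 (Bounded edge functions).** *Let Assumption 1 hold. Let $\mathcal G$ be an unknown digraph without self-loops on a known set of $n$ nodes, with edge functions in $\mathcal B_L$. Suppose that every node is measured or has a path to a measured node, and that the noise is independent and Gaussian with mean zero and variance at most $\sigma^2$.*

*Given $L$, $\sigma$ and $\varepsilon,p\in(0,1)$, an algorithm returns, with probability at least $1-p$, the graph $\mathcal G$ and estimates with $\|\hat f_{i,j}-f_{i,j}\|_\infty\le\varepsilon$. Its experiments last at most $2nL$ and use piecewise constant inputs. Their number, the amplitude and number of switches of the inputs, and the computation are polynomial in $n$, $L$, $\sigma$, $1/\varepsilon$ and $\log(1/p)$. Errors in $\mathbf x(0)$ and $\mathbf u$ bounded by the inverse of a suitable polynomial in $n$, $L$ and $1/\varepsilon$ are tolerated.*

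Set $f_{i,j}=0$ when there is no edge. For an amplitude $A\ge1$, define

$$
\bar f_{i,j}=\frac1{2A}\int_{-A}^Af_{i,j},\qquad c_i=\sum_j\bar f_{i,j},\qquad g_{i,k}=c_i-\bar f_{i,k}+f_{i,k}.
$$

Then $|c_i|,|g_{i,k}|\le nL$. Moreover, $g_{i,k}\equiv c_i$ when there is no edge from $k$ to $i$, and in particular when $i=k$.

A *phase* with active node $k$, level $a\in[-1,1]$ and input $v\in[-2nL,2nL]^n$ is a time interval governed by the ideal dynamics

$$
\dot z_i=g_{i,k}(a+z_k)+v_i,\qquad i\in\mathcal V. \tag{14}
$$

A *$\nu$-disturbance* is an additional term in (14) whose integral over any time interval is at most $\nu$ in modulus in each component.

**Lemma 4 (Dither).** *For $0<\nu<1$, there is $A$, polynomial in $n$, $L$ and $1/\nu$, with the following property. For any sequence of at most $n$ phases of total duration at most $2nL$, one can compute a piecewise constant input and a signal $w$ with $w(0)=0$ such that, for $\mathbf x(0)\in[-1,1]^n$, the signal $z=\mathbf x-w$ satisfies (14) up to a $\nu$-disturbance. The amplitude and number of switches of the input are polynomial in $n$, $L$ and $1/\nu$.*

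The proof is given in the Appendix.

Let $U_q$ be the set of nodes that have a path of length at most $q$ to a measured node, and put $\rho=1/(200n^4L^3)$. A *coarse model* of $U_q$ consists of the set $U_q$ and, for each unmeasured $k\in U_q$:

- an out-neighbor $k^+$, now chosen on a shortest path from $k$ to the measured nodes;
- a level $\alpha_k\in[-1,1]$;
- numbers $\hat c_k$, $\hat g_k$ and $\gamma_k$ within $\rho$ of $c_k$, $g_{k^+,k}(\alpha_k)$ and $f'_{k^+,k}(\alpha_k)$, with $|\gamma_k|\ge1/(2L)$.

Define $\chi_k=1$ for measured nodes and $\chi_k=\chi_{k^+}\operatorname{sign}\gamma_k$ otherwise.

**Lemma 5 (Readout).** *Suppose that a coarse model of $U_q$ is known. Let $\mathcal C=[-\rho,\rho]^{U_q}$ and $\nu\le\rho/4$. For each $k\in U_q$, one can compute a measured node and at most $n-1$ phases, each of duration at most $2L$, with the following properties. If the restriction $z$ of the starting state to $U_q$ lies in $\mathcal C$, the final value at this node under (14) is a function $\Psi_k(z)$, and:*

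1. *$\Psi_k$ is $2n$-Lipschitz in the maximum norm, and a $\nu$-disturbance changes the final value by at most $2n\nu$.*
2. *Put $\Phi_k=\Psi_k$ for measured $k$, and $\Phi_k=\chi_k(\Psi_k-\Psi_{k^+})$ otherwise. Then, on $\mathcal C$,*

$$
|\Phi(z)-\Phi(z')-(z-z')|_\infty\le\tfrac12|z-z'|_\infty . \tag{15}
$$

*Proof.* Let $k_0=k$ and $k_{l+1}=k_l^+$, up to a measured node $k_r$. In phase $l=0,\dots,r-1$, activate $k_l$ at level $\alpha_{k_l}$ for a time $1/|\gamma_{k_l}|$. Use $v_{k_{l+1}}=-\hat g_{k_l}$, use $v_i=-\hat c_i$ at the other unmeasured nodes of $U_q$, and use zero elsewhere.

The path is a shortest one and there are no self-loops. Hence, until the end of phase $l$ (until the end of the sequence if $l=r$), the right side of (14) at $k_l$ depends on the state only during phase $l-1$, and then only through $z_{k_{l-1}}$. This defines $\Psi_k$.

Put $R=8n^2L\rho$ and $\kappa=1/(8n^2)$, so that $(1+\kappa)^n\le1+1/(4n)$. Within distance $R$ of $\alpha_{k_l}$, the product of $f'_{k_{l+1},k_l}$ and the duration of phase $l$ differs from $\operatorname{sign}\gamma_{k_l}$ by at most

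$$
2L(\rho+LR)\le\kappa . \tag{16}
$$

Let $R_l$ be the maximum of $|z_{k_l}|$ during phase $l$, with or without a disturbance, and put $R_{-1}=0$. The starting value, the uncompensated drift and the disturbance contribute at most $\rho+2nL\rho+\nu\le4nL\rho$. As long as $R_{l-1}\le R$, (16) gives

$$
R_l\le4nL\rho+(1+\kappa)R_{l-1}.
$$

By induction, $R_l\le R$ for all $l<r$, so (16) applies in every phase.

Compare two undisturbed runs that start at $z$ and $z'$. Their difference $D_l$ at node $k_l$ is constant during phase $l$. Let $D_r$ be their final difference at $k_r$. By the mean value theorem and (16),

$$
D_0=z_{k_0}-z'_{k_0},\qquad D_{l+1}=z_{k_{l+1}}-z'_{k_{l+1}}+\mu_lD_l,
$$

where $|\mu_l-\operatorname{sign}\gamma_{k_l}|\le\kappa$. Each product $\mu_l\cdots\mu_{r-1}$ is within $1/(4n)$ of $\chi_{k_l}$. Therefore

$$
\Big|\Psi_k(z)-\Psi_k(z')-\sum_{l=0}^r\chi_{k_l}(z_{k_l}-z'_{k_l})\Big|\le\tfrac14|z-z'|_\infty .
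$$

This gives the Lipschitz bound. Subtracting the same estimate for $k^+$ gives (15).

Finally, compare a disturbed and an undisturbed run with the same starting state. The same argument gives $\sup|D_0|\le\nu$ and $\sup|D_{l+1}|\le\nu+(1+\kappa)\sup|D_l|$. The final difference is thus at most $2n\nu$. $\blacksquare$

*Proof of Theorem 3.* Let $1/t=\lceil C_1n^3L^5/\min\{\varepsilon,\rho\}\rceil$ for a large absolute constant $C_1$, and put $\nu=t^3$. Fix $A$ by Lemma 4 for all the experiments. The coarse model of $U_0$, the set of measured nodes, contains no unknown data. Suppose that a coarse model of $U_q$ is known.

Take any node $j$, a level $a\in[-1,1]$ and $\tau\in\{t,2t\}$. Start from zero and activate $j$ at level $a$ for a time $\tau$, with $v=0$. Under (14), $\dot z_j=c_j$, so the final state satisfies

$$
z_i^*=\int_0^\tau g_{i,j}(a+c_js)\,ds=\tau g_{i,j}(a)+\frac{\tau^2}2c_jf'_{i,j}(a)+O(n^2L^3t^3). \tag{17}
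$$

We have $|z^*|_\infty\le\rho/2$, and a $\nu$-disturbance changes this state by at most $2\nu\le\rho/2$. From now on, we restrict $z^*$ to $U_q$.

Follow this phase by a readout from Lemma 5, and subtract the known value of $w$ from the sample. Repeat the experiment until the averaged noise is at most $\nu$ with high probability. Doing this for all $k\in U_q$ gives $\Phi(z^*)$ within $O(n\nu)$. Starting the readouts directly from a chosen $z\in\mathcal C$ gives $\Phi(z)$ with the same accuracy.

Let $\Pi$ be the coordinatewise projection onto $\mathcal C$. With these measured values, iterate

$$
z\leftarrow\Pi\big(z+\Phi(z^*)-\Phi(z)\big).
$$

By (15), each step halves $|z-z^*|_\infty$, up to an error $O(n\nu)$. After $O(\log(1/\nu))$ steps, $z^*$ is known within $O(n\nu)$. This accuracy is not limited by the errors in the coarse model, which is why errors do not accumulate with $q$.

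Do this for every $j$, both values of $\tau$, and every $a\in t\mathbb Z\cap[-1,1]$. For all $i\in U_q$, (17) yields $g_{i,j}(a)$ within $O(n^2L^3t^2)$ and $c_jf'_{i,j}(a)$ within $O(n^2L^3t)$. Since $f_{i,j}(a)=g_{i,j}(a)-g_{i,j}(0)$, linear interpolation gives $f_{i,j}$ within $\varepsilon$. Difference quotients give $f'_{i,j}$ on the grid within $O(n^2L^3t)$.

An edge satisfies $\|f'_{i,j}\|_\infty\ge1/L$, while $f'_{i,j}=0$ for a missing edge. We therefore find all the edges into $U_q$, and hence the set $U_{q+1}$. For $j\in U_{q+1}\setminus U_q$, choose an out-neighbor $j^+\in U_q$ and a grid point $\alpha_j$ at which the estimated slope $\gamma_j$ of $f_{j^+,j}$ has the largest modulus. Then $|\gamma_j|\ge1/(2L)$. Dividing the estimate of $c_jf'_{j^+,j}(\alpha_j)$ by $\gamma_j$ gives $c_j$ within $O(n^3L^5t)$. For $C_1$ large, these estimates form a coarse model of $U_{q+1}$. Since $U_{n-1}=\mathcal V$, induction recovers the whole network.

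The algorithm forms a polynomial number $M$ of averages. By the Gaussian tail bound, $O((1+\sigma)^2\nu^{-2}\log(2M/p))$ repetitions for each make all the averaged noises at most $\nu$ with probability at least $1-p$. Errors of size $\nu/(2nL)$ in $\mathbf x(0)$ and $\mathbf u$ enter the estimates above in the same way as the disturbance, and only change the absolute constants. $\blacksquare$

## VI. Conclusions and future work

With accurate initial conditions and inputs, the noisy measurement of the sinks suffices to identify any known DAG with edge functions in $\mathcal F_L$ at polynomial cost. Under bounded noise, the optimal accuracy exponent of an edge is the length of the longest path that begins with it, and additional sensors do not change this exponent. For edge functions in $\mathcal B_L$, large and fast inputs also handle cycles and unknown topologies, whereas self-loops can force an exponential cost.

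These results concern complexity. The polynomial degrees are large and have not been optimized, and the algorithms have not been tested numerically. It would be useful to reduce these degrees, and to determine whether feedback during an experiment can replace the precision required in Theorem 1. Other open directions are unknown topologies with unbounded edge functions, and the partial excitation setting of [13].

## Appendix: Proof of Lemma 4

Divide each phase into slots of length $P$ and a shorter remainder. Let $k$, $a$ and $v$ be the parameters of the phase, and define a continuous signal $w$ as follows.

- In the first slot, move $w$ linearly to the point with $w_k=a$ and $w_j=-A$ for $j\ne k$.
- In each later slot, called a *sweep*, keep $w_k=a$ and move every other $w_j$ at constant speed from $-A$ to $A$ and back.
- During the remainder, keep $w$ constant.

Apply $\mathbf u=v+\dot w$. Then $z=\mathbf x-w$ satisfies

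$$
\dot z_i=\sum_jf_{i,j}(z_j+w_j)+v_i,
$$

so $|\dot z_i|\le3nL$ and $|z_i|\le7n^2L^2$. The difference between this right side and that of (14) is bounded by $2nL$. During a sweep, it equals $\sum_{j\ne k}[f_{i,j}(z_j+w_j)-\bar f_{i,j}]$.

Freezing $z_j$ during a sweep changes its term by at most $3nL^2P$. For a frozen value,

$$
\Big|\frac1{2A}\int_{-A}^Af_{i,j}(z_j+w)\,dw-\bar f_{i,j}\Big|\le\frac{L|z_j|}A .
$$

Any time interval is a union of complete sweeps and a set of length at most $(2n+2)P$. The integral of the disturbance over it is therefore at most

$$
2n^2L\Big(3nL^2P+\frac{7n^2L^3}A\Big)+2nL(2n+2)P
$$

in modulus. This is at most $\nu$ for $A=1/P=30n^4L^4/\nu$. The input has amplitude $O(A^2)$ and $O(nLA)$ switches. $\blacksquare$
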